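# Recovering Clean Spectral Similarity Below the Noise Floor with Two Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairing independent replicas removes noise bias from the quadratic factors of centered kernel alignment (CKA), but most other similarity measures are not quadratic. Procrustes similarity, ridge canonical correlations and GULP depend on the joint spectral structure of two Gram matrices, including directions too weak to be detected individually. We show that two replicas recover these measures under unknown, input-dependent noise with only two moments, and we determine how much noise can be tolerated.

For $n$ inputs, $m\ge2$ replicas and row covariances bounded by $\Sigma$, the noise floor is $\nu=\sqrt n\|\Sigma\|_F/m$. At ridges above a constant multiple of this floor, unsymmetrized cross-Grams reproduce the trace of every product of clean resolvents, with an error independent of dimension, rank and signal strength. For representations of rank at most $r$, recovery extends down to ridges of order $\nu/\log^2r$, and no further. If the mean clean eigenvalue is at least $\rho\nu$, with $\rho\le1$, the minimax error for clean Procrustes similarity is of order
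$$\min\{1,\;1/(\sqrt\rho\,\log r)\}.$$
One estimator attains this rate without any information about the noise or $\rho$. The matching lower bound holds even for known Gaussian noise, with any covariance of stable rank at least $r$.

## 1 Introduction

A similarity score computed from noisy features describes the noise as well as the representations. Anonymous (2027) address this problem for linear CKA. Their estimator, IR-CKA, places independent replicas in the two arguments of each HSIC factor. Each factor is then unbiased under any mean-preserving noise that is independent across inputs. Their risk bounds assume moment and margin conditions suited to fixed feature dimension, and their experiments show that recovery eventually fails as the noise grows.

That construction relies on bilinearity. Procrustes similarity involves a matrix square root, and ridge CCA involves matrix inverses. Polynomial approximations to these measures have high degree in each input row, whereas two replicas supply only two independent copies of that row. When the noise law is unknown and varies with the input, its higher moments cannot be subtracted, and they may be infinite. Which clean similarities can two replicas still recover, and at what noise level does recovery become impossible?

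Our answer begins with the cross-Gram $\widetilde X^{(1)}\widetilde X^{(2)\top}$. We leave it unsymmetrized and use the same order of replicas for both models. Theorem 1 shows that these two matrices can be reused any number of times in a product of resolvents. The trace of the product, which can be as large as the number of inputs, changes by an amount bounded in terms of the length of the product alone.

Theorems 2–3 carry this guarantee below the noise floor and prove matching impossibility results. Theorem 2 treats general spectral traces and locates the smallest recoverable ridge. Theorem 3 gives the minimax rate for Procrustes similarity at low signal-to-noise ratio. In that regime, replacing known Gaussian noise by unknown noise with the same covariance bound costs only a constant factor in the error, even if the noise is heavy-tailed and dependent across the two models.

## 2 Related work

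**Noise correction for representational similarity.** Independent measurements are used to debias squared distances (Walther et al., 2016) and the factors of CKA (Kornblith et al., 2019; Anonymous, 2027). Xiong et al. (2026) estimate a squared kernel distance without bias from two trials, with variance bounds under fourth moments. These corrections all concern expressions of degree at most two in the Gram matrices. For Procrustes distance (Williams et al., 2021), Pospisil et al. (2024) bound the error of plug-in estimation under input sampling and propose a moment estimator. Its extension to repeated trials assumes noise independent across the two systems. They report high variability on recordings with two repeats and signal-to-noise ratio near $0.1$. We fix the input pool and determine the limit imposed by observation noise on all estimators.

**Asymmetric random matrices.** Non-Hermitian noise leaves sufficiently large signal eigenvalues asymptotically unshifted (Tao, 2013), and Chen et al. (2021) turn this fact into an estimation method. Bao et al. (2025) apply it to the unsymmetrized product of two noisy copies, which is the matrix we use. Bao et al. (2026) also estimate overlaps between two signals. The last two papers treat fixed-rank signals above a detection threshold, with noise built from independent entries having all moments. Bordenave and Capitaine (2016) study outliers of full-rank deformations of i.i.d. matrices. Bordenave et al. (2022) control the characteristic polynomial of an i.i.d. matrix under two moments, and their argument motivates our use of determinants. Their expansion uses the fact that each entry appears once. Our determinants contain each noisy row arbitrarily often, so we use a martingale argument in an algebra of noncommutative series. Encoding products by matrix pencils is the standard linearization device (Haagerup and Thorbjørnsen, 2005).

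**Nonsmooth spectral functionals.** Polynomial approximation and moment-matching priors are classical tools (Lepski et al., 1999; Cai and Low, 2011), and Kong and Valiant (2017) use moments to estimate covariance spectra. The closest rates are those of Thépaut and Verzelen (2021), who study Schatten norms and singular values of one noisy matrix. Their logarithmic gain corresponds to the eigenvalue scale $\nu/\log^2r$. Their nuclear-norm estimator obtains it under known white Gaussian noise and an upper bound on the signal's operator norm. Our upper bounds need neither condition and concern two noncommuting matrices.

## 3 Observations, targets, and estimators

Let $X\in\mathbb R^{n\times d_A}$ and $Y\in\mathbb R^{n\times d_B}$ be deterministic. The data are $\widetilde X^{(s)}=X+E^{(s)}$ and $\widetilde Y^{(s)}=Y+F^{(s)}$ for $s=1,\dots,m$, where $m\ge2$. The joint noise rows $(e_i^{(s)},f_i^{(s)})$ are centered, independent over $(i,s)$, and satisfy
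$$\operatorname{Cov}(e_i^{(s)})\preceq\Sigma_A,\qquad \operatorname{Cov}(f_i^{(s)})\preceq\Sigma_B \tag{1}$$
for nonzero matrices $\Sigma_A,\Sigma_B$. Their laws may differ between rows and depend on the clean pool. Dependence within a row, including between the two models, is unrestricted.

Put $H=I-\mathbf1\mathbf1^\top/n$, $A=HXX^\top H$ and $B=HYY^\top H$. Every statistic below is unchanged by centering $X$ and $Y$, so we assume $HX=X$ and $HY=Y$. Let $r$ be an integer with $2\le r\le n$ that bounds both ranks. No low-rank assumption is involved, since $r=n$ is allowed. For $a\in\{A,B\}$, define
$$T_a=\operatorname{tr}a,\qquad \nu_a=\frac{\sqrt n\,\|\Sigma_a\|_F}{m},\qquad \nu=\max\{\nu_A,\nu_B\}. \tag{2}$$
The constants $c,C>0$ are absolute and may change between occurrences. A scalar added to a matrix denotes that multiple of the identity.

**Targets.** Given $a_1,\dots,a_k\in\{A,B\}$ and functions $\phi_j:[0,\infty)\to[-1,1]$ with $\phi_j(0)=0$, the corresponding *spectral trace* is
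$$\Phi=\operatorname{tr}\big[\phi_1(a_1)\cdots\phi_k(a_k)\big]. \tag{3}$$
For $h_\lambda(x)=x/(x+\lambda)$, the trace $O_\lambda=\operatorname{tr}[h_\lambda(A)h_\lambda(B)]$ is the sum of squared ridge canonical correlations. Squared GULP distance on the pool (Boix-Adserà et al., 2022) is $\|h_\lambda(A)-h_\lambda(B)\|_F^2$, a combination of three spectral traces. When $T_A,T_B>0$, Procrustes similarity is
$$R_{\rm P}=\frac{\|X^\top Y\|_*}{\sqrt{T_AT_B}}=\frac{\|A^{1/2}B^{1/2}\|_*}{\sqrt{T_AT_B}}\in[0,1], \tag{4}$$
where $\|\cdot\|_*$ is the nuclear norm. It equals normalized Bures similarity (Harvey et al., 2023).

**Ordered cross-Grams.** Average two disjoint groups of $\lfloor m/2\rfloor$ replicas, obtaining $\overline X^{(s)},\overline Y^{(s)}$ for $s=1,2$. Define
$$\widehat A=H\overline X^{(1)}\overline X^{(2)\top}H,\qquad \widehat B=H\overline Y^{(1)}\overline Y^{(2)\top}H. \tag{5}$$
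For a ridge $w>0$, put $S_a=w(w+a)^{-1}$ and $\widehat S_a=w(w+\widehat a)^{-1}$. Any estimate below is set to zero if it is undefined.

**Spectral trace estimator.** For an integer $L\ge0$, let
$$\mathcal E_L(\phi)=\min_{\deg p\le L,\ p(1)=0}\ \sup_{x\ge0}\Big|\phi(x)-p\Big(\frac{w}{w+x}\Big)\Big|.$$
Take $L=\lfloor\log r/(15k)\rfloor$, choose a minimizer $p_j$ for each $\phi_j$, and set
$$\widehat\Phi=\operatorname{tr}\big[p_1(\widehat S_{a_1})\cdots p_k(\widehat S_{a_k})\big]. \tag{6}$$

**Procrustes estimator.** For complex $\tau$ with $|\tau-w|\le w/20$, define
$$\widehat F(\tau)=\frac1\pi\int_0^{wr^{9/8}}\log\frac{\det[(\widehat A+\tau)(\widehat B+\tau)+t^2]}{(\tau^2+t^2)^n}\,dt. \tag{7}$$
The logarithm is the branch that is analytic in $\tau$ and real at $\tau=w$. Let $L'=\lfloor\log r/80\rfloor$ and let $\mathsf U_j$ denote the Chebyshev polynomials of the second kind. Define $\widehat m_j$, $c_j$ and the numerator estimate $\widehat N_w$ by
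$$\frac{\widehat F(w(1-y))}{1-y}=\sum_{j\ge0}\widehat m_jy^j,\qquad \frac{\mathsf U_{L'-1}(\sqrt s)^2}{L'^2}=\sum_{j<L'}c_js^j,\qquad \widehat N_w=\sum_{j<L'}c_j\widehat m_j. \tag{8}$$
The estimator $\widehat R_{\rm P}$ rescales the two models, selects $w$ from the data, and divides the resulting numerator by $(\operatorname{tr}\widehat A\operatorname{tr}\widehat B)^{1/2}$. Appendix B.4 specifies these steps. They use only $r$ and a failure probability $\alpha$.

## 4 Resolvent stability and minimax recovery

We first control the ordered cross-Grams above the noise floor. The two subsections then treat targets that depend on smaller eigenvalues.

**Theorem 1 (Simultaneous recovery of resolvent traces).** *Let $w>0$ and $0<\varepsilon\le1$. With probability at least $1-C\nu/(w\varepsilon^2)$, both $\widehat S_A$ and $\widehat S_B$ exist, and*
$$\big|\operatorname{tr}(\widehat S_{a_1}\cdots\widehat S_{a_k})-\operatorname{tr}(S_{a_1}\cdots S_{a_k})\big|\le\varepsilon\,40^k \tag{9}$$
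*for every $k\ge1$ and every $a_1,\dots,a_k\in\{A,B\}$.*

Appendix A contains the proof. There is no condition on the norms, ranks, coherence or aspect ratios of the clean matrices.

A simple case shows why we do not symmetrize. For $X=0$, $m=2$ and standard Gaussian noise, $\mathbb E\operatorname{tr}\widehat A^2=(n-1)d_A$, which is of order $\nu_A^2$. Replacing $\widehat A$ by $(\widehat A+\widehat A^\top)/2$ multiplies this expectation by $n/2$.

The lower bounds below hold in the following submodel, where $r_0$ is an absolute constant.

**Condition (G).** The noise rows are Gaussian with known covariances $\Sigma_A,\Sigma_B$ and are independent across the models. Moreover, $r\ge r_0$ and $\|\Sigma_a\|_F^2/\|\Sigma_a\|_{\rm op}^2\ge r$ for both $a$.

For white noise, the last requirement is $d_A,d_B\ge r$. Estimators in the lower bounds may use all $m$ replicas in any way.

### 4.1 Spectral traces below the noise floor

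**Theorem 2 (Recoverable resolution).**

*(a) Let $0<\alpha<1$ and $w\ge C\nu/\alpha$. With probability at least $1-\alpha$, every spectral trace satisfies*
$$|\widehat\Phi-\Phi|\le\sqrt r+2^kr\max_j\mathcal E_L(\phi_j). \tag{10}$$
*In particular, if every $\phi_j=h_\lambda$ with $0<\lambda<w$, then for a constant $C_k$ depending only on $k$,*
$$|\widehat\Phi-\Phi|\le C_k\,r^{\,1-\sqrt{\lambda/w}/(8k)}. \tag{11}$$

*(b) Assume (G), $\nu_A=\nu_B$ and $0<\lambda\le c\nu$. For every estimator $\widetilde O$, some clean pool with ranks at most $r$ satisfies*
$$\mathbb P\Big(|\widetilde O-O_\lambda|\ge c\,r^{\,1-C\sqrt{\lambda/\nu}}\Big)\ge\frac14. \tag{12}$$

In the setting of (b), the normalized score $O_\lambda/r$ is therefore uniformly consistently estimable exactly when $\lambda\log^2r/\nu\to\infty$. The proofs are in Appendices B.1 and C.3.

### 4.2 Procrustes similarity

For $0<\rho\le1$, let $\mathcal P(r,\rho)$ contain the clean pools with ranks at most $r$ and
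$$T_A/r\ge\rho\nu_A,\qquad T_B/r\ge\rho\nu_B.$$
This class places no upper bound on any eigenvalue.

**Theorem 3 (Minimax rate for clean Procrustes similarity).**

*(a) Fix $0<\alpha<1$. For every $0<\rho\le1$, every pool in $\mathcal P(r,\rho)$ and every noise law allowed in Section 3,*
$$\mathbb P\Big(|\widehat R_{\rm P}-R_{\rm P}|\le\frac{C}{\sqrt{\alpha\rho}\,\log r}\Big)\ge1-\alpha. \tag{13}$$
*The estimator does not depend on $\rho$, $\Sigma_A$, $\Sigma_B$ or the noise law.*

*(b) Assume (G) and $0<\rho\le1$. For every estimator $\widetilde R$, some pool in $\mathcal P(r,\rho)$ satisfies*
$$\mathbb P\Big(|\widetilde R-R_{\rm P}|\ge c\min\Big\{1,\frac1{\sqrt\rho\,\log r}\Big\}\Big)\ge\frac14. \tag{14}$$

Appendices B.2–B.4 prove (a). They show that adding a common ridge $\tau$ to both Gram matrices turns the Procrustes numerator, after subtraction of $n\tau$, into a complete Bernstein function of $\tau$. This reduces the noncommutative problem to extrapolating a positive mixture of scalar functions. Appendix C.2 proves (b).

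## 5 Consequences for repeated measurements

**Replica budgets.** Suppose $d_A=d_B=d$, $\Sigma_A=\Sigma_B=\sigma^2I$, and both models have per-entry signal-to-noise ratio $T_a/(\sigma^2nd)\ge s$. Apply Theorem 3 with $r=\min(n,d)\to\infty$. Uniformly consistent estimation of $R_{\rm P}$ is possible if and only if
$$m\,s\,\sqrt{\frac{\max(n,d)}{\min(n,d)}}\;\log^2\min(n,d)\longrightarrow\infty. \tag{15}$$
When $n\asymp d$, two replicas thus suffice even as $s\to0$, provided $s\log^2d\to\infty$.

**Feature dropout.** Suppose the uncentered features are bounded by one, $n\ge d$, and $T_A,T_B\ge cnd$. Inverted dropout with probability $p$ and independent coordinate masks satisfies (1) with $\Sigma_a=pI/(1-p)$. As $d\to\infty$, Theorem 3(a) gives consistency whenever
$$m(1-p)\sqrt{n/d}\,\log^2d\to\infty.$$
The two models may share their masks. This condition is only sufficient, since an estimator that knows the noise is dropout may do better.

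## 6 Conclusion

Two independent replicas support the recovery of general spectral traces and Procrustes similarity under a covariance bound alone. For ridge CCA and Procrustes similarity, the limiting eigenvalue scale is $\nu/\log^2r$, and knowledge of a Gaussian noise law does not improve it.

The results concern a fixed input pool, linear Gram matrices and noise independent across inputs. We establish the Procrustes rate only for $\rho\le1$. The constants are large, and we do not claim that the dependence on $\alpha$ is optimal. Whether the logarithmic gain is useful at current network widths remains an empirical question.

## Reproducibility statement

This paper reports no experiments. Section 3 and Appendix B.4 define the estimators, and the appendices prove all three theorems.

## AI use statement

An AI system developed the arguments and wrote this manuscript. The proofs have not been machine-checked.

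## A Determinant stability under two moments

### A.1 Sequential updates in a Hilbert algebra

Let $\mathcal A$ be a real unital algebra that is also a separable Hilbert space, with $\|fg\|\le\|f\|\|g\|$. The squared norm of a vector or matrix over $\mathcal A$ is the sum of the squared norms of its entries. A *representation* is a continuous unital homomorphism $\pi$ from $\mathcal A$ to a complex matrix algebra. We apply it to matrices entrywise. Standard basis vectors and matrix units are written $\mathbf e_i$ and $\mathbf e_{ij}$.

**Lemma A1.** *Let $K$ be a deterministic $N\times N$ matrix over $\mathcal A$, and let $\Xi,\Xi'$ be independent real random $N\times N$ matrices. Suppose the rows of $\Xi$ are independent and centered with covariances at most $I$, and that the same holds for the columns of $\Xi'$. For $0<\varepsilon\le1$, with probability at least $1-C\|K\|^2/\varepsilon^2$ there is $g\in\mathcal A$ such that $\|g\|\le\varepsilon$ and*
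$$\det\pi\big(I+(\Xi+\Xi')K\big)=\exp\operatorname{tr}\pi(g)\quad\text{for every representation }\pi. \tag{16}$$

*Proof.* **Step 1: one row at a time.** Suppose first that $\Xi'=0$. Let $\eta_i^\top$ be row $i$ of $\Xi$, and let $\Xi_i$ keep the first $i$ rows and set the others to zero. Starting from $K_0=K$, define
$$u_i=K_{i-1}\mathbf e_i,\qquad \delta_i=\eta_i^\top u_i,\qquad \Lambda_i=\sum_{j\le i}\|u_j\|^2.$$
If $\Lambda_i>1$ or $\|\delta_i\|>1/2$, stop the process and set $K_i,K_{i+1},\dots$ to zero. Otherwise put
$$K_i=K_{i-1}-u_i(1+\delta_i)^{-1}\eta_i^\top K_{i-1}.$$
Before stopping, the Sherman–Morrison formula gives, by induction,
$$I+\Xi_iK=(I+\mathbf e_i\eta_i^\top K_{i-1})(I+\Xi_{i-1}K),\qquad K_i=K(I+\Xi_iK)^{-1}.$$
Under $\pi$, the first factor on the right has determinant $\det\pi(1+\delta_i)$. If the process never stops, (16) therefore holds with $g=\sum_i\log(1+\delta_i)$, the logarithms being defined by their power series.

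**Step 2: column norms.** Let $\mathbb E_i$ denote expectation given the first $i-1$ rows. These rows determine $u_i$ and $\Lambda_i$. Fix a column $x=K_{i-1}\mathbf e_j$ and put $\beta=\eta_i^\top x$. The covariance bound gives
$$\mathbb E_i\beta=\mathbb E_i\delta_i=0,\qquad \mathbb E_i\|\beta\|^2\le\|x\|^2,\qquad \mathbb E_i\|\delta_i\|^2\le\|u_i\|^2.$$
Unless the process stops, the new column is $x-u_i\beta+u_i\chi\beta$, where $\chi=\delta_i(1+\delta_i)^{-1}$ satisfies $\|\chi\|\le2\|\delta_i\|\le1$. Whether or not it stops,
$$\|K_i\mathbf e_j\|^2\le\|x-u_i\beta\|^2+4\|x\|\|u_i\|\|\delta_i\|\|\beta\|+3\|u_i\|^2\|\beta\|^2.$$
The norm is Hilbertian and $u_i\beta$ is conditionally centered, so the cross term in the first square has mean zero. Cauchy–Schwarz now yields
$$\mathbb E_i\|K_i\mathbf e_j\|^2\le(1+8\|u_i\|^2)\|K_{i-1}\mathbf e_j\|^2.$$
Hence $e^{-8\Lambda_i}\|K_i\mathbf e_j\|^2$ is a supermartingale. Since $K_i\ne0$ implies $\Lambda_i\le1$, we obtain $\mathbb E\|K_i\mathbf e_j\|^2\le e^8\|K\mathbf e_j\|^2$ for all $i,j$. Summing gives
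$$\mathbb E\|K_N\|^2\le e^8\|K\|^2,\qquad \mathbb E\sum_i\|\delta_i\|^2\le\mathbb E\Lambda_N\le e^8\|K\|^2. \tag{17}$$

**Step 3: the logarithm.** By (17) and Markov's inequality, the process stops with probability at most $5e^8\|K\|^2$. If it does not stop, then $\|g-\sum_i\delta_i\|\le\sum_i\|\delta_i\|^2$. The $\delta_i$ are martingale differences, so $\mathbb E\|\sum_i\delta_i\|^2\le e^8\|K\|^2$. Two more applications of Markov's inequality prove the lemma for $\Xi'=0$.

**Step 4: the second matrix.** If the first process does not stop, then
$$I+(\Xi+\Xi')K=(I+\Xi'K_N)(I+\Xi K).$$
Also $\det\pi(I+\Xi'K_N)=\det\pi(I+K_N\Xi')$. Condition on $\Xi$ and transpose. Steps 1–3 apply to $K_N^\top$ and $\Xi'^\top$ over the opposite algebra, with representations $f\mapsto\pi(f)^\top$. The conditional failure probability is at most $C\|K_N\|^2/\varepsilon^2$, whose expectation is bounded by (17). Use $\varepsilon/2$ in each stage and add the two elements $g$. □

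### A.2 Ordered cross-Gram pencils

Write $\mathbf A=A\oplus B$, $\widehat{\mathbf A}=\widehat A\oplus\widehat B$ and $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\otimes I_n$. Fix $w>0$ and $t\ge0$. Let $Q_1,\dots,Q_4$ be the matrices $w\,\mathbf e_{ab}\otimes I_n$, where $\mathbf e_{ab}$ ranges over the $2\times2$ matrix units, and let $Q_5=t\Omega$. For complex $k\times k$ matrices $Z=(Z_1,\dots,Z_5)$, define
$$\mathcal D(Z)=\det\Big[(w+t\Omega+\mathbf A)\otimes I_k+\sum_{j=1}^5Q_j\otimes Z_j\Big].$$
Define $\widehat{\mathcal D}(Z)$ in the same way with $\widehat{\mathbf A}$. We also write $Z_{ab}$ for the first four arguments.

**Proposition A2.** *Let $0<\varepsilon\le1$. With probability at least $1-C\nu/(w\varepsilon^2)$, the following holds for every $k$ and every $Z$ with $\max_j\|Z_j\|_{\rm op}\le1/20$:*
$$\widehat{\mathcal D}(Z)=\mathcal D(Z)e^{\psi(Z)}\ne0,\qquad|\psi(Z)|\le2k\varepsilon. \tag{18}$$
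*The function $\psi$ is analytic and is real for real $Z$. If $t>0$ and $T_A+T_B\le nw$, the failure probability is also at most $C\nu/(t\varepsilon^2)$.*

*Proof.* **Step 1: the algebra.** Let $\mathcal A$ consist of the series $f=\sum_vf_vz^v$ in five noncommuting variables, with real $2\times2$ coefficients, for which
$$\|f\|^2=9\sum_v(1+|v|)^2\|f_v\|_F^2<\infty.$$
Here $v$ ranges over words and $|v|$ is its length. A word of length $l$ has $l+1$ factorizations into two words, and
$$\sum_{j=0}^l\frac1{(1+j)^2(1+l-j)^2}\le\frac7{(1+l)^2}.$$
Cauchy–Schwarz over these factorizations proves $\|fg\|\le\|f\|\|g\|$. Substituting $4Z_j$ for $z_j$ defines a representation $\pi_Z$ of dimension $2k$, with
$$\|\pi_Z(f)\|_{\rm op}\le\sum_v\|f_v\|_F5^{-|v|}\le\|f\|. \tag{19}$$

**Step 2: linearization.** Put $D=d_A+d_B$ and $\mathbf X=X\oplus Y$. The group-averaged noise rows have covariances at most $3\Sigma_a/m$. Multiply each model's row by the pseudoinverse of $(6\Sigma_a/m)^{1/2}$ and concatenate the results. Both diagonal blocks of the resulting covariance are at most $I/2$, so the whole covariance is at most $I$.

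Let $\eta^{(s)}\in\mathbb R^{n\times D}$ contain these rows for group $s$. The averaged noise of model $a$ equals $\eta^{(s)}\Gamma_a$, where $\Gamma_a\in\mathbb R^{D\times d_a}$ is $(6\Sigma_a/m)^{1/2}$ padded with zeros. With $\Gamma=\Gamma_A\oplus\Gamma_B$,
$$\gamma:=\|\Gamma^\top\Gamma\|_F\le9\nu/\sqrt n.$$

For any $\Theta$, the matrix $\mathcal L=\left(\begin{smallmatrix}\Theta&\mathbf X\\-\mathbf X^\top&I\end{smallmatrix}\right)$ has determinant $\det(\Theta+\mathbf A)$. When $\mathcal G=(\Theta+\mathbf A)^{-1}$ exists,
$$\mathcal L^{-1}=\begin{pmatrix}\mathcal G&-\mathcal G\mathbf X\\\mathbf X^\top\mathcal G&I-\mathbf X^\top\mathcal G\mathbf X\end{pmatrix}. \tag{20}$$
Insert the first centered group average in the upper right block of $\mathcal L$ and the second in the lower left. The determinant becomes $\det(\Theta+\widehat{\mathbf A})$. For any $\kappa>0$, this insertion adds
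$$W^\top\begin{pmatrix}0&I_2\otimes\eta^{(1)}\\-I_2\otimes\eta^{(2)\top}&0\end{pmatrix}W,\qquad W=\kappa(H\oplus H)\oplus\kappa^{-1}\Gamma.$$
After reindexing by $\{1,2\}\times[n+D]$, the middle matrix is $I_2\otimes(\Xi+\Xi')$, where
$$\Xi=\begin{pmatrix}0&\eta^{(1)}\\0&0\end{pmatrix},\qquad\Xi'=\begin{pmatrix}0&0\\-\eta^{(2)\top}&0\end{pmatrix}$$
satisfy the hypotheses of Lemma A1.

Now take the formal pencil $\Theta=w+t\Omega+\frac14\sum_jQ_jz_j$. With $G=(w+t\Omega+\mathbf A)^{-1}$,
$$\mathcal G=\sum_v(-1/4)^{|v|}G_vz^v,\qquad G_v=GQ_{v_1}G\cdots Q_{v_{|v|}}G.$$
Under the same reindexing, $K=W\mathcal L^{-1}W^\top$ is an $(n+D)\times(n+D)$ matrix of series with $2\times2$ coefficients.

**Step 3: the norm of $K$.** Put $P=w+\mathbf A$, $V=tP^{-1/2}\Omega P^{-1/2}$ and $U=(I+V)^{-1}$, so that $G=P^{-1/2}UP^{-1/2}$. Since $V$ is skew-symmetric, both $U$ and $VU=UV$ are contractions. Each $P^{-1/2}Q_jP^{-1/2}$ is a contraction or equals $V$. Consequently,
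$$G_v=P^{-1/2}UC_vP^{-1/2}=P^{-1/2}C_v'UP^{-1/2} \tag{21}$$
for some contractions $C_v,C_v'$.

The identity $UU^\top=U^\top U=(U+U^\top)/2$ shows that the squared singular values of both $P^{-1/2}U$ and $UP^{-1/2}$ are the eigenvalues of $(G+G^\top)/2$. These eigenvalues lie in $[0,1/w]$ and sum to $\operatorname{tr}G$. Set $b=(\operatorname{tr}G/w)^{1/2}$. Both matrices then have squared Frobenius norm $wb^2$ and squared Schatten-4 norm at most $b$.

Using $\|P^{-1/2}\mathbf X\|_{\rm op}\le1$, (21) and Hölder's inequality, we get
$$\|G_v\|_F^2\le b^2,\qquad\|G_v\mathbf X\Gamma^\top\|_F^2\le b\gamma,\qquad\|\Gamma\mathbf X^\top G_v\|_F^2\le b\gamma,$$
$$\big\|\Gamma(\mathbf 1_{\{|v|=0\}}I-\mathbf X^\top G_v\mathbf X)\Gamma^\top\big\|_F^2\le4\gamma^2.$$
These bound the four blocks in (20). Choosing $\kappa^4=\gamma/b$ gives
$$\|K\|^2\le63\,b\gamma\sum_{l\ge0}(1+l)^2(5/16)^l\le C\nu\sqrt{\frac{\operatorname{tr}G}{nw}}. \tag{22}$$

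Since $\operatorname{tr}G\le2n/w$, we have $\|K\|^2\le C\nu/w$. For $t>0$, the first diagonal block of $G$ is
$$[A+w+t^2(B+w)^{-1}]^{-1}\preceq(B+w)/t^2,$$
and the second is analogous. If $T_A+T_B\le nw$, then $\operatorname{tr}G\le3nw/t^2$, so $\|K\|^2\le C\nu/t$.

**Step 4: evaluation.** By (21), $\|G_v\|_{\rm op}\le1/w$. The series for $\mathcal G$ therefore converges absolutely under $\pi_Z$ to the inverse of the clean pencil, and $\mathcal D(Z)\ne0$. Sylvester's determinant identity gives
$$\widehat{\mathcal D}(Z)/\mathcal D(Z)=\det\pi_Z\big(I+(\Xi+\Xi')K\big).$$
Apply Lemma A1 and put $\psi(Z)=\operatorname{tr}\pi_Z(g)$. This is a uniformly convergent power series with real coefficients, and (19) bounds it by $2k\varepsilon$. □

### A.3 Proof of Theorem 1

Apply Proposition A2 with $t=0$. Taking $Z=0$ proves that both inverses exist. Given $a_1,\dots,a_k$, read indices cyclically and set
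$$Z_5=0,\qquad Z_{ab}=-\zeta\sum_{j:\,(a_j,a_{j+1})=(a,b)}\mathbf e_{j,j+1},\qquad|\zeta|\le1/20.$$
Each sum is a partial permutation matrix, so this choice is admissible. The block-cyclic determinant formula gives
$$\mathcal D(Z)/\mathcal D(0)=\det(I-\zeta^kS_{a_1}\cdots S_{a_k}),$$
and the same identity holds with hats. Take logarithms near $\zeta=0$. Up to sign, the difference in (9) is the coefficient of $\zeta^k$ in $\psi(Z)$. Cauchy's estimate bounds it by $2k\varepsilon20^k\le\varepsilon40^k$. □

## B Extrapolation below the noise floor

We use the following bound twice:
$$p(s)=\sum_{j\le L}b_js^j,\quad\sup_{[0,1]}|p|\le2\quad\Longrightarrow\quad\sum_j|b_j|\le5\cdot6^L. \tag{23}$$
To prove it, expand $p$ in the shifted Chebyshev polynomials $\mathsf T_j(2s-1)$. The expansion coefficients have absolute value at most $4$. The absolute monomial coefficients of $\mathsf T_j(2s-1)$ sum to $\mathsf T_j(3)\le6^j$.

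### B.1 Proof of Theorem 2(a)

Work on the event of Theorem 1 with $\varepsilon=1$. The zero polynomial shows that $\mathcal E_L(\phi_j)\le1$, so $|p_j|\le2$ on $[0,1]$. Each matrix $p_j(S_{a_j})-\phi_j(a_j)$ has rank at most $r$ and norm at most $\mathcal E_L(\phi_j)$. Replacing the factors one at a time gives
$$\Big|\operatorname{tr}\prod_jp_j(S_{a_j})-\Phi\Big|\le2^kr\max_j\mathcal E_L(\phi_j).$$
If $L=0$, every $p_j$ vanishes and (10) follows. Otherwise, expand the product into words of length at most $kL$. By (9) and (23), inserting hats changes the trace by at most
$$(5\cdot6^L)^k40^{kL}\le1200^{kL}\le\sqrt r.$$
This proves (10).

For the ridge filter, put $u=\lambda/w$ and $s=w/(w+x)$. Then $h_\lambda(x)=(1-s)/(1-(1-u)s)$. Consider
$$p(s)=\frac{1-s}{1-(1-u)s}\left[1-\frac{\mathsf T_L(2s-1)}{\mathsf T_L\big(\frac{1+u}{1-u}\big)}\right].$$
The bracket cancels the pole, so $p$ is a polynomial of degree at most $L$ with $p(1)=0$. Hence
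$$\mathcal E_L(h_\lambda)\le\frac1{\mathsf T_L\big(\frac{1+u}{1-u}\big)}\le2\Big(\frac{1-\sqrt u}{1+\sqrt u}\Big)^L\le2e^{-2L\sqrt u}.$$
Substitution in (10) proves (11). □

### B.2 The regularized Procrustes numerator

For $\tau\ge0$, define
$$F(\tau)=\|(A+\tau)^{1/2}(B+\tau)^{1/2}\|_*-n\tau=\sum_{i=1}^n\sqrt{z_i(\tau)}-n\tau,$$
where the $z_i(\tau)$ are the eigenvalues of $(A+\tau)(B+\tau)$. Then $F(0)=\|X^\top Y\|_*$. Write $T=T_A+T_B$.

**Lemma A3.** *There is a positive measure $\mu$ on $(0,\infty)$ such that*
$$F(\tau)=F(0)+\int\frac{\tau}{\tau+x}\,\mu(dx). \tag{24}$$
*Moreover, $F(\tau)-F(0)\le2\sqrt{r\tau T}$ for $\tau\ge0$.*

*Proof.* We use Theorem 6.2 of Schilling et al. (2012). Suppose a nonnegative function on $(0,\infty)$ has a finite limit at zero and extends analytically to $\mathbb C\setminus(-\infty,0]$, with nonnegative imaginary part in the upper half-plane. The theorem states that it has the form (24) plus a term $b\tau$ with $b\ge0$.

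Our $F$ is continuous at zero. It is nonnegative because $z_i(\tau)\ge\tau^2$. It is at most $T/2$ because $\|MM'\|_*\le(\|M\|_F^2+\|M'\|_F^2)/2$. Boundedness excludes the linear term, so only the extension remains to be checked.

Let $\operatorname{Im}\tau>0$, and let $x$ be a unit eigenvector of $(A+\tau)(B+\tau)$ with eigenvalue $z$. Then
$$z=\omega_1\omega_2,\qquad\omega_1=x^*Bx+\tau,\qquad\omega_2=\frac1{x^*(A+\tau)^{-1}x}. \tag{25}$$
Both factors have arguments in $(0,\arg\tau]$. Both have imaginary part at least $\operatorname{Im}\tau$. For $\omega_2$ this follows from
$$-\operatorname{Im}x^*(A+\tau)^{-1}x=\operatorname{Im}\tau\,\|(A+\tau)^{-1}x\|^2\ge\operatorname{Im}\tau\,|x^*(A+\tau)^{-1}x|^2.$$
In particular $z\notin[0,\infty)$. Choose its square root in the upper half-plane. By log-concavity of the sine on $(0,\pi)$,
$$\operatorname{Im}\sqrt z\ge\sqrt{\operatorname{Im}\omega_1\operatorname{Im}\omega_2}\ge\operatorname{Im}\tau.$$
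The holomorphic functional calculus thus defines $F$ on the upper half-plane, with $\operatorname{Im}F\ge0$. Reflection defines it on the lower half-plane. When $\operatorname{Re}\tau>0$, (25) shows that the spectrum avoids $(-\infty,0]$ and that these choices agree with the principal square root. They therefore form the required extension.

For the last assertion, restrict to the sum of the ranges of $A$ and $B$, of dimension $p\le2r$. Its orthogonal complement contributes zero to $F$. On this subspace, $\|(a+\tau)^{1/2}-a^{1/2}\|_F\le\sqrt{p\tau}$. Expanding the product gives
$$F(\tau)+p\tau\le F(0)+\sqrt{p\tau}\,(\sqrt{T_A}+\sqrt{T_B})+p\tau,$$
which implies the bound. □

### B.3 Estimation at a fixed ridge

**Proposition A4.** *Suppose $T\le wr$ and $L'\ge1$. With probability at least $1-C\nu/w$,*
$$\big|\widehat N_w-\|X^\top Y\|_*\big|\le C\Big(\frac{\sqrt{rwT}}{\log r}+wr^{15/16}\Big). \tag{26}$$

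*Proof.* **Step 1: the clean integral.** Let $|\tau-w|\le w/20$. By (25), all $z_i(\tau)$ lie in the right half-plane. Put
$$\ell(\tau,t)=\sum_i\log\big(1+z_i(\tau)/t^2\big)-n\log(1+\tau^2/t^2).$$
This is the clean version of the integrand in (7). Since $\int_0^\infty\log(1+z/t^2)\,dt=\pi\sqrt z$, we have $F(\tau)=\pi^{-1}\int_0^\infty\ell(\tau,t)\,dt$.

Only the $p\le2r$ eigenvalues on the sum of the two ranges contribute. Their absolute values sum to at most the nuclear norm of the restricted product, which is at most $(T+|\tau|\sqrt p)^2\le C(wr)^2$. Using $|\log(1+z)|\le|z|$ for $\operatorname{Re}z\ge0$, we obtain
$$\int_{wr^{9/8}}^\infty|\ell(\tau,t)|\,dt\le Cwr^{7/8}. \tag{27}$$

**Step 2: the noisy integral.** We apply Proposition A2 with $k=1$, using
$$\det(\tau+t\Omega+\mathbf A)=\det[(A+\tau)(B+\tau)+t^2]$$
and the same identity with hats. One application, with base point $t=0$ and $\varepsilon=1$, covers the whole $\tau$-disc and $0\le t\le w/20$ through the variables $Z_{ab}$.

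For larger $t$, use the base points $t_j=(w/20)(21/20)^j$, $j\ge0$, and the tolerances $\varepsilon_j=(t_0/t_j)^{1/4}$. The choices $Z_{aa}=(\tau-w)/w$ and $Z_5=t/t_j-1$, with the other variables zero, cover $t\in[t_j,t_{j+1}]$. Since $T\le wr\le wn$, the total failure probability is at most
$$\frac{C\nu}w+\sum_{j\ge0}\frac{C\nu}{t_j}\Big(\frac{t_j}{t_0}\Big)^{1/2}\le\frac{C\nu}w.$$
Outside this event, the integrand in (7) equals $\ell+\psi$, with $|\psi|\le C\min\{1,(w/t)^{1/4}\}$. Integrating and adding (27) gives
$$\sup_{|\tau-w|\le w/20}|\widehat F(\tau)-F(\tau)|\le Cw(r^{27/32}+r^{7/8})\le Cwr^{7/8}. \tag{28}$$

**Step 3: extrapolation.** Define $m_j$ from $F$ as in (8), and write $s=w/(w+x)$. Equation (24) gives
$$m_j=F(0)+\int s^{j+1}\,\mu(dx).$$
The polynomial $p(s)=\sum_jc_js^j$ satisfies $p(\cos^2\theta)=\sin^2(L'\theta)/(L'\sin\theta)^2$. Thus $p(1)=1$ and, with $\tau_0=w/L'^2$,
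$$0\le s\,p(s)\le\min\{1,\tau_0/x\}\le\frac{2\tau_0}{\tau_0+x}.$$
Positivity of $\mu$ and Lemma A3 now yield
$$0\le\sum_jc_jm_j-F(0)\le2[F(\tau_0)-F(0)]\le\frac{4\sqrt{rwT}}{L'}.$$

Finally, (28) and Cauchy's estimate give $|\widehat m_j-m_j|\le C20^jwr^{7/8}$. By (23), the resulting error in $\widehat N_w$ is at most $C120^{L'}wr^{7/8}\le Cwr^{15/16}$. □

### B.4 Ridge selection and proof of Theorem 3(a)

We first complete the definition of $\widehat R_{\rm P}$, using the interval selection method of Lepski (1991). Let $C_1\ge16$ be a sufficiently large absolute constant.

1. If either $\operatorname{tr}\widehat a\le0$, return zero. Otherwise multiply each model's observations by a power of two so that $\operatorname{tr}\widehat a\in[1,4)$.
2. For $i\ge0$, put $w_i=C_12^i/(\alpha r)$. Let $b_i$ be the right side of (26) with $w=w_i$ and $T=16$. Clip $\widehat N_{w_i}$ to $[0,8]$, and let $I_i$ contain the points of $[0,8]$ within $b_i$ of the clipped value.
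3. Take the least $i$ for which $\bigcap_{j\ge i}I_j$ is nonempty. Divide the midpoint of this intersection by $(\operatorname{tr}\widehat A\operatorname{tr}\widehat B)^{1/2}$ and clip to $[0,1]$.

Only finitely many intervals differ from $[0,8]$.

*Proof of Theorem 3(a).* Put $\Delta=1/(\sqrt{\alpha\rho}\log r)$. We may assume that $\Delta$ is below a small absolute constant, since (13) is otherwise trivial. In particular, $L'\ge1$ and $\rho r\ge1$.

Let $\overline E^{(s)}$ denote the averaged noise in group $s$. Then
$$\operatorname{tr}\widehat A-T_A=\langle X,\overline E^{(1)}\rangle+\langle X,\overline E^{(2)}\rangle+\langle H\overline E^{(1)},\overline E^{(2)}\rangle.$$
The three terms are centered and uncorrelated. By (1), their variances sum to at most
$$6T_A\nu_A+9\nu_A^2\le15T_A^2/(\rho r).$$
The same calculation applies to $B$. With probability at least $1-\alpha/2$, both traces therefore have relative error at most $\sqrt{60/(\alpha\rho r)}\le C\Delta\le1/2$.

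On this event, the rescaled clean traces lie in $[2/3,8]$. At most four deterministic pairs of scale factors have this property. For each such pair, the rescaled problem has the same $R_{\rm P}$ and satisfies
$$T\le16\le w_ir,\qquad\nu\le8/(\rho r),\qquad\|X^\top Y\|_*\le8.$$

Let $i_*$ be the least integer with $2^{i_*}\ge1/\rho$. Apply Proposition A4 to these deterministic scalings and to every $i\ge i_*$. The failure probabilities form geometric series with total at most $C\alpha/C_1\le\alpha/2$.

On the intersection of all these events, every $I_i$ with $i\ge i_*$ contains the clean numerator. The selected index is therefore at most $i_*$, and the selected point lies in $I_{i_*}$. Its error is at most
$$2b_{i_*}\le C\Big(\Delta+\frac{r^{-1/16}}{\alpha\rho}\Big)\le C(\Delta+\Delta^2).$$
Combining this with the trace estimates proves (13). □

## C Lower bounds under known Gaussian noise

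### C.1 Two nearly indistinguishable priors

The following construction restricts a Jackson kernel to two interlacing grids.

**Lemma A5.** *For each integer $M\ge2$, there are symmetric laws $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree through order $2M$ and whose expectations $\mathbb E_0,\mathbb E_1$ satisfy*
$$\mathbb E_0\xi^2=\mathbb E_1\xi^2\le\frac3{M^2},\qquad\mathbb E_1|\xi|-\mathbb E_0|\xi|\ge\frac1{80M}, \tag{29}$$
$$\mathbb E_1\frac{\xi^2}{\xi^2+u}-\mathbb E_0\frac{\xi^2}{\xi^2+u}\ge e^{-10M\sqrt u}\qquad(M^{-2}\le u\le1). \tag{30}$$

*Proof.* In this proof, hats denote Fourier coefficients. Let
$$J(\theta)=\Big(\frac{\sin(M\theta/2)}{\sin(\theta/2)}\Big)^4=\Big(\sum_{|l|<M}(M-|l|)e^{il\theta}\Big)^2.$$
It has degree $2M-2$ and nonnegative Fourier coefficients. These sum to $M^4$, and $M^3/3\le\widehat J(0)\le M^3$.

Put $N=3M$. For $\iota\in\{0,1\}$, give the point $\theta=\pi(2j+\iota)/N$, $0\le j<N$, the mass $J(\theta)/(N\widehat J(0))$. For every $g$ with an absolutely convergent Fourier series,
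$$\mathbb E_\iota g(\theta)=\frac1{\widehat J(0)}\sum_{l\in\mathbb Z}(-1)^{\iota l}\,\widehat{Jg}(lN). \tag{31}$$
Taking $g=1$ shows that the masses sum to one. Let $\mu_\iota$ be the law of $\xi=\pm\sin(\theta/2)$, with an independent uniform sign.

For $j\le M$, the function $\xi^{2j}$ is a trigonometric polynomial of degree $j$, so only $l=0$ contributes to (31). Odd moments vanish, and hence the moments agree as claimed. Also $\xi^2J\le\sqrt J$, whose mean over the circle is $M$. This gives the second-moment bound.

Suppose now that $\widehat g(l)\le0$ for every $l\ne0$. Subtract the two instances of (31) and retain only $l=1$:
$$\mathbb E_1g-\mathbb E_0g\ge\frac2{\widehat J(0)}\sum_p\widehat J(p)\,|\widehat g(N-p)|\ge2M\min_{1\le l\le5M}|\widehat g(l)|.$$
For $g=|\sin(\theta/2)|$, we have $\widehat g(l)=-2/[\pi(4l^2-1)]$, which proves (29).

For $g=\xi^2/(\xi^2+u)$, write $u=\sinh^2(\beta/2)$ with $\beta>0$. The Poisson kernel expansion gives $\widehat g(l)=-\sqrt{u/(1+u)}\,e^{-\beta|l|}$ for $l\ne0$. Since $\beta\le2\sqrt u$, this proves (30). □

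Assume (G) and take $M=\lceil\log r\rceil$. Fix an $(n-3)$-dimensional subspace of $\mathbf1^\perp$ with an orthonormal basis. Let $u_j$ have independent uniform coordinates $\pm(n-3)^{-1/2}$ in this basis. Let
$$v_j=\Sigma_As_j/\|\Sigma_A\|_F,\qquad v_j'=\Sigma_Bs_j'/\|\Sigma_B\|_F,$$
where $s_j,s_j'$ are uniform sign vectors in the respective eigenbases. All these vectors are independent. Under prior $\iota$, draw $\xi_j\sim\mu_\iota$ independently and set
$$X=x_0\sum_{j=1}^q\xi_ju_jv_j^\top,\qquad Y=y_0\sum_{j=1}^qu_jv_j'^\top, \tag{32}$$
where $x_0,y_0>0$ are scalars. Write $U,V,V'$ for the matrices with columns $u_j,v_j,v_j'$.

**Lemma A6.** *Let $x_0^2\le\nu_A/12$, $y_0^2\le\nu_B/12$, $0<\delta<1/2$ and $q=\lfloor c_1\delta^2r\rfloor$, where $c_1\le1$ is a small absolute constant.*

*(i) The two marginal laws of the data have total variation distance at most $q4^{-M}$.*

*(ii) With probability at least $1-6e^{-c\delta^2r}$, all singular values of $U,V,V'$ lie in $[1-\delta,1+\delta]$.*

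*Proof.* (i) The replica averages are sufficient and have row covariances $\Sigma_a/m$. Consider first a single term of (32). Let $L_\iota$ be its mixture likelihood ratio with respect to pure noise. In the noise metric, the inner product of two independent such terms is
$$\mathcal I=\langle u,\tilde u\rangle\big(x_0^2\xi\tilde\xi\,m\,v^\top\Sigma_A^+\tilde v+y_0^2\,m\,v'^\top\Sigma_B^+\tilde v'\big),$$
where $^+$ denotes the pseudoinverse. The Gaussian likelihood ratio formula gives
$$\|L_1-L_0\|_{L^2}^2=\sum_{j\ge0}\frac1{j!}\,\mathbb E\iint\mathcal I^j\,d(\mu_1-\mu_0)(\xi)\,d(\mu_1-\mu_0)(\tilde\xi).$$
Terms with $j\le2M$ vanish by moment matching. Odd terms vanish by symmetry of $u$.

The variables $\langle u,\tilde u\rangle$, $mv^\top\Sigma_A^+\tilde v$ and $mv'^\top\Sigma_B^+\tilde v'$ are independent Rademacher sums. Their standard deviations are $(n-3)^{-1/2}$, $\sqrt n/\nu_A$ and $\sqrt n/\nu_B$. Even moments of Rademacher sums are bounded by the corresponding Gaussian moments. For even $j$, Minkowski's inequality and $n-3\ge n/2$ therefore give
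$$\mathbb E\sup_{|\xi|,|\tilde\xi|\le1}|\mathcal I|^j\le((j-1)!!)^2(\sqrt2/6)^j\le j!\,4^{-j}.$$
Thus $\|L_1-L_0\|_{L^2}^2\le4\sum_{j>2M}4^{-j}$, and the total variation distance for one term is at most $4^{-M}$.

Now change the $q$ terms from prior $0$ to prior $1$ one at a time. Adding the other independent terms cannot increase total variation, so (i) follows.

(ii) Fix a unit vector $z\in\mathbb R^q$. Each of $\|Uz\|^2$, $\|Vz\|^2$ and $\|V'z\|^2$ is a weighted average of independent squares of unit-variance Rademacher sums. By (G) and $n\ge r$, all weights are at most $2/r$. Bernstein's inequality (Vershynin, 2018, Section 2.8) bounds the probability of a deviation from one exceeding $\delta/2$ by $2e^{-c\delta^2r}$.

Take a union bound over a $1/4$-net of the sphere with at most $9^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. For small $c_1$, this proves (ii). □

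Both lower bounds use the following testing argument. For large $r_0$, the distance in (i) is at most $1/10$. Suppose the target lies in a deterministic interval $\mathcal J_\iota$ with probability at least $9/10$ under prior $\iota$, and the two intervals are at distance at least $2\Delta$. Then every estimator has error at least $\Delta$ with probability at least $1/4$ at some pool in the supports of the priors. Otherwise, choosing the nearer interval would give a test whose two error probabilities sum to at most $2(1/4+1/10)<9/10$, contradicting the total variation bound.

### C.2 Proof of Theorem 3(b)

Increasing $\rho$ shrinks the class, so we may replace it by $\max\{\rho,M^{-2}\}$. It then suffices to prove an error of at least $c/(\sqrt\rho M)$.

In (32), take $x_0^2=\nu_A/12$ and $y_0^2=\rho\nu_B/12$, and let $\delta$ be a small absolute constant. Two orthogonal directions of $\mathbf1^\perp$ remain unused. Add to $X$ a deterministic rank-one matrix with columns along the first and squared Frobenius norm $\rho r\nu_A$. Add to $Y$ one with columns along the second and squared Frobenius norm $\rho r\nu_B$. These additions change neither $X^\top Y$ nor the total variation distance. Since $q+1\le r$, every resulting pool belongs to $\mathcal P(r,\rho)$.

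By (29) and Chebyshev's inequality, the bounds
$$\Big|\frac1q\sum_j|\xi_j|-\mathbb E_\iota|\xi|\Big|\le\frac\delta M,\qquad\frac1q\sum_j\xi_j^2\le\frac4{M^2}$$
fail with total probability at most $3/(\delta^2q)+3M^2/q$. For large $r_0$, they hold together with Lemma A6(ii) with probability at least $9/10$. On this event, using $\rho\ge M^{-2}$,
$$T_a=(1+O(\delta^2))\rho r\nu_a,$$
$$\|X^\top Y\|_*=x_0y_0\big\|V\operatorname{diag}(\xi)U^\top UV'^\top\big\|_*=(1+O(\delta))\,x_0y_0\sum_j|\xi_j|.$$
The implied constants are absolute. Since $\mathbb E_\iota|\xi|\le\sqrt3/M$,
$$R_{\rm P}=\frac q{12r\sqrt\rho}\Big(\mathbb E_\iota|\xi|+O(\delta/M)\Big).$$
For sufficiently small $\delta$, (29) separates the two resulting intervals by $c/(\sqrt\rho M)$. The testing argument proves (14). □

### C.3 Proof of Theorem 2(b)

Use (32) with $x_0^2=\min\{\nu/12,\lambda M^2\}$ and $y_0^2=\lambda$. Taking $c\le1/12$ in the hypothesis makes these choices admissible and gives $u:=\lambda/x_0^2\in[M^{-2},1]$. Put
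$$\gamma=e^{-10M\sqrt u}\ge e^{-10}\,r^{-20\sqrt{12\lambda/\nu}},\qquad\delta=c_2\gamma,$$
where $c_2$ is a small absolute constant. Reducing $c$ ensures $\gamma\ge e^{-10}r^{-1/8}$. Both $\delta^2r$ and $\delta^2q$ are then as large as needed once $r_0$ is large.

Work on the event of Lemma A6(ii). The polar decomposition gives $U=PU_0$, where $U_0$ has orthonormal columns and $P$ is symmetric with $\|P-I\|_{\rm op}\le\delta$. Define
$$A_0=x_0^2U_0\operatorname{diag}(\xi_j^2)U_0^\top,\qquad B_0=\lambda U_0U_0^\top.$$
Then $A=PA'P$ for a matrix satisfying $(1-\delta)^2A_0\preceq A'\preceq(1+\delta)^2A_0$. Hence
$$\lambda+A=P(\lambda P^{-2}+A')P,$$
and the middle factor is within a factor $1+O(\delta)$ of $\lambda+A_0$ in the semidefinite order. Inversion gives $\|h_\lambda(A)-h_\lambda(A_0)\|_{\rm op}=O(\delta)$, and the same argument applies to $B$. All four filtered matrices are contractions of rank at most $q$, so
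$$O_\lambda=\frac12\sum_{j=1}^q\frac{\xi_j^2}{\xi_j^2+u}+O(\delta q).$$

By Chebyshev's inequality, the sum is within $\delta q$ of its mean except with probability at most $1/(\delta^2q)$. For small $c_2$, (30) therefore places $O_\lambda$, with probability at least $9/10$ under each prior, in two intervals separated by
$$\frac{q\gamma}4\ge c\,r\gamma^3\ge c\,r^{\,1-C\sqrt{\lambda/\nu}}.$$
The testing argument proves (12). □
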